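\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\tE}{\tilde E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Greedy convex optimization from inexact function values\\ in smooth Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex function with modulus of smoothness $O(u^q)$ is to be minimized over the convex hull of a dictionary by $m$ greedy steps, using function values known up to an error $\delta$. DeVore and Temlyakov obtained the rate $m^{1-q}$, down to the accuracy $\delta^{1-1/q}$. Both exponents are improved in every Banach space whose norm has smoothness of power type $p>q$, and the nonsmooth case $q=1$ is included. Lower bounds for all algorithms of greedy type are also proven. Together, these results determine the best exponent of $m$ and the best exponent of $\delta$ in $L_r$, $1<r<\infty$.
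\end{abstract}

\section{Introduction}

Greedy algorithms give sparse approximate solutions of convex minimization problems, with error bounds that do not involve the dimension. Let $X$ be a real Banach space with closed unit ball $B$. Let $\cD$ be a {\it symmetric dictionary}, that is, a set of norm one elements with dense span and $\cD=-\cD$, and let $A_1(\cD)$ be its closed convex hull. For a continuous convex function $E:X\to\R$, we wish to approximate
\[
E^*:=\inf_{x\in A_1(\cD)}E(x).
\]
The regularity of $E$ is measured by
\[
\rho(E,S,u):=\frac12\sup_{x\in S,\ \|y\|=1}\big(E(x+uy)+E(x-uy)-2E(x)\big),
\]
and we assume that for some $1\le q\le 2$
\begin{equation}\label{smooth}
\rho(E,A_1(\cD),u)\le u^q,\qquad u>0.
\end{equation}
A bound $\gamma u^q$ is reduced to (\ref{smooth}) by dividing $E$, and all errors, by $\gamma$. For $q=1$, condition (\ref{smooth}) holds for every convex function with Lipschitz constant one. Our starting point is the following algorithm of Zhang \cite{Z}, a derivative-free relative of the Frank--Wolfe method \cite{FW}.

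\medskip\noindent
{\bf Relaxed $E$-Greedy Algorithm with error $\delta$ (REGA($\delta$)).} Start from $G_0:=0$. Let $G_m$ be any point of the form $(1-\lambda)G_{m-1}+\lambda g$, $0\le\lambda\le1$, $g\in\cD$, at which $E$ is within $\delta$ of its infimum over all such points.

\medskip
DeVore and Temlyakov \cite[Theorem 1.3]{DT} proved that, for $1<q\le2$, this algorithm satisfies
\begin{equation}\label{DT}
E(G_m)-E^*\le Cm^{1-q},\qquad m\le\delta^{-1/q}.
\end{equation}
The best accuracy guaranteed by (\ref{DT}) is thus $\delta^{1-1/q}$. Later work treats variable errors and wider families of algorithms \cite{T,DeT}, again with the rate $m^{1-q}$ for errors of order $m^{-q}$. None of these estimates uses the geometry of $X$. We show that both exponents can be improved as soon as the norm of $X$ is smoother than $E$.

To speak about optimality, we fix what an algorithm may do. It knows $X$, $\cD$, $q$, $m$, $\delta$, and it has access to a function $\tE:X\to\R$ with $|\tE-E|\le\delta$.

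\medskip\noindent
{\bf Algorithms of greedy type with $m$ steps.} Let $V_0:=\{0\}$. At step $j=1,\dots,m$, an arbitrary rule selects $\varphi_j\in\cD$, given $\varphi_1,\dots,\varphi_{j-1}$ and the restriction of $\tE$ to
\[
U_j:=\{x+\lambda g:\ x\in V_{j-1},\ \lambda\in\R,\ g\in\cD\}.
\]
Then $V_j:={\rm span}\{\varphi_1,\dots,\varphi_j\}$. The output is a point $G_m\in V_m$. A randomized algorithm is a random choice of such rules.

\medskip
This class contains the relaxed, free relaxation and Chebyshev algorithms of \cite{DT,T,DeT}. When $\delta=0$, their gradient versions are included, since the values of $E$ on $U_j$ determine $E'$ at all points of $V_{j-1}$.

Let $1<p\le2\le s<\infty$, $p':=p/(p-1)$ and $K\ge1$. Let $J(x)\in X^*$ satisfy $\|J(x)\|=\|x\|^{p-1}$ and $\ip{J(x)}{x}=\|x\|^p$. We use two conditions on $X$.

\medskip\noindent
{\bf Smoothness (S):} {\it For all $x,y\in X$, we have $\frac1p\|x+y\|^p\le\frac1p\|x\|^p+\ip{J(x)}{y}+K\|y\|^p$.}

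\medskip\noindent
{\bf Convexity (C):} {\it There is a continuous convex function $\omega:B\to[0,K]$ with $\omega(0)=0$ and
$\omega(\frac{x+y}2)\le\frac12(\omega(x)+\omega(y))-\|x-y\|^s$ for $x,y\in B$.}

\medskip
Condition (S) holds if the modulus of smoothness of the norm is $O(u^p)$. Condition (C) holds, with $\omega$ a multiple of $|x|^s$, if some equivalent norm $|\cdot|$ has modulus of convexity at least $cu^s$ (see \cite{Xu} for both facts). Every uniformly smooth space has such a norm for some $s<\infty$ \cite{P}, so (C) only serves to name the exponent $s$. For $L_r$, $1<r<\infty$, one can take $p=\min(r,2)$ and $s=\max(r,2)$. We put
\begin{equation}\label{exps}
\alpha:=\frac{s(q-1)+q}{s+p'},\qquad \beta:=\frac q{q+p'},\qquad
\kappa:=\alpha-(q-1)=\frac{q-p'(q-1)}{s+p'}.
\end{equation}
If $q<p$, then $q>p'(q-1)$, and so $\alpha>q-1$ and $\beta>1-1/q$. If $q=p$, these become equalities. Our main result is the following.

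\begin{theorem}\label{main}
Let $X$ satisfy {\rm(S)} and {\rm(C)}, and let $E$ satisfy {\rm(\ref{smooth})} with $1\le q<p$. Let $m\ge32$ and $0\le\delta\le1$. The algorithm of \S\ref{S:alg} is of greedy type with $m$ steps. Its output $G_m$ is a convex combination of at most $m$ elements of $\cD$, and
\begin{equation}\label{upper}
E(G_m)-E^*\le C\big(m^{-\alpha}+\delta^{1-1/q}m^{-\kappa/q}+\delta^\beta\big),
\end{equation}
where $C=C(p,q,s,K)$. In particular,

{\rm(i)} $E(G_m)-E^*\le Cm^{-\alpha}$ if $m\le\delta^{-1/(1+\alpha)}$;

{\rm(ii)} $E(G_m)-E^*\le Cm^{1-q-\kappa/q}$ in the whole range $m\le\delta^{-1/q}$ of {\rm(\ref{DT})};

{\rm(iii)} $E(G_m)-E^*\le C\delta^\beta$ if $m\ge\delta^{-(s+p')/(q+p')}$.
\end{theorem}

A new algorithm is needed here: we show in \S\ref{S:alg} that the rate (\ref{DT}) is sharp for the REGA already in the Euclidean plane.

For the lower bounds, we equip $Z=\ell_s^{N_1}\oplus\ell_p^{N_2}$ with the norm $\|(a,b)\|:=(\|a\|_s^p+\|b\|_p^p)^{1/p}$ and denote coordinate vectors by $e_i$.

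\medskip\noindent
{\bf Lifting (L):} {\it For all $N_1,N_2\ge 1$, there is a linear map $P:X\to Z$ with $\|P\|\le K$ such that $P(B)$ contains all vectors $(a,e_i)$ with $\|a\|_s\le1$.}

\begin{theorem}\label{lower}
Let $X$ satisfy {\rm(L)}, and let $1\le q\le p$, $m\ge1$, $0\le\delta\le1$. There is a symmetric dictionary in $X$ with the following property. For every, possibly randomized, algorithm of greedy type with $m$ steps, there are a continuous convex $E$ with $\rho(E,X,u)\le u^q$ and a function $\tE$ with $|\tE-E|\le\delta$ such that, with probability at least $1/2$,
\[
E(G_m)-E^*\ge c\,(m^{-\alpha}+\delta^\beta),\qquad c=c(p,q,s,K)>0.
\]
\end{theorem}

We check in \S\ref{S:rate} that $L_r=L_r(0,1)$, $1<r<\infty$, satisfies (L) with $s=\max(r,2)$ and any $p\in[\min(r,2),2]$. Hence the best exponents in these spaces are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
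\begin{tabular}{c|c|c|c}
 & rate for $\delta=0$ & attainable accuracy & upper bound\\ \hline
$1\le q<2\le r$ & $m^{-(r(q-1)+q)/(r+2)}$ & $\delta^{q/(q+2)}$ & Theorem \ref{main}\\
$1\le q<r\le2$ & $m^{-(3q-2)/(2+r')}$ & $\delta^{q/(q+r')}$ & Theorem \ref{main}\\
$\min(r,2)\le q\le2$ & $m^{1-q}$ & $\delta^{1-1/q}$ & \cite{DT}
\end{tabular}
\end{center}
The last line is Theorem \ref{lower} with $p=q$. Thus, on this scale, Theorem \ref{main} improves (\ref{DT}) in every case where an improvement is possible. For instance, in $L_3$ with $q=3/2$, the pair $m^{-1/2}$, $\delta^{1/3}$ is replaced by $m^{-3/5}$, $\delta^{3/7}$. For $q=1$, the two theorems match for all $m\ge 32$ and all $\delta$. For $1<q<p$, they match in the ranges (i) and (iii). We do not know whether the middle term of (\ref{upper}) is sharp between these ranges.

The closest earlier result is due to Ouyang and Squires \cite{OS}. Building on the conditional gradient sliding of Lan and Zhou \cite{LZ}, they obtain the rate $m^{-(3q-2)/4}$ after $m$ linear minimizations, in a Euclidean space and with exact gradients. This is our exponent $\alpha$ for $p=s=2$. The optimal number of linear minimizations for H\"older smooth functions is also the subject of two recent preprints of Zhao \cite{Zh1,Zh2}. We have not compared their model with ours in detail, and we claim no novelty for the case of a Hilbert space with exact derivatives. If subgradients are available at arbitrary points of a Euclidean ball, the rate $m^{-1/2}$ is possible for $q=1$ \cite{TJNO}. That method evaluates outside the span of the selected elements, so it is not of greedy type.

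The contributions of this paper are the rate $m^{-\alpha}$ outside Hilbert spaces, its attainment from inexact values alone, the accuracy $\delta^\beta$, and the corresponding lower bounds. The accuracy $\delta^\beta$ improves (\ref{DT}) in Hilbert spaces too. It does not follow by inserting difference quotients into a gradient method. A quotient with step $h$ has an error of order $h^{q-1}+\delta/h$, which leads back to $\delta^{1-1/q}$ and gives nothing for $q=1$. Our remedy is to spend some of the greedy steps going {\it uphill}, until we reach a nearby point at which $E$ is almost affine along every dictionary direction.

In \S\ref{S:steps} we analyze the steps from which the algorithm is built, and in \S\ref{S:alg} we prove Theorem \ref{main}. The two terms in Theorem \ref{lower} are treated in \S\ref{S:rate} and \S\ref{S:noise}. Throughout, $C$ and $c$ are positive constants which depend only on $p,q,s,K$.

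\section{Analysis of the greedy steps}\label{S:steps}

In this section, $X$ and $E$ are as in Theorem \ref{main}. We fix $\tau\in(0,1]$ and $\theta\in[\tau^s,1]$, and define
\[
T:=\lceil\tau^{-s}\rceil,\quad n:=\lceil\tau^{-p'}\rceil,\quad \sigma:=\theta\tau,\quad
h:=\theta\tau^{p'},\quad \e:=\theta^{q-1}\tau^q,\quad \Delta:=\e h.
\]
Since $pp'=p+p'$, we have
\begin{equation}\label{ids}
\Delta=\sigma^q\tau^{p'}=\sigma^{q-p}h^p,\qquad \sigma^q=\theta\e,\qquad n^{1-p}\le\tau^p,\qquad T\theta\ge1.
\end{equation}
We assume that $\delta\le\Delta$. Each search through the dictionary is performed only up to an error $\Delta$. So, as in the REGA($\delta$), both the evaluations and the searches may be inexact.

\medskip\noindent
{\bf Ascent from $y\in A_1(\cD)$.} Put
\[
Q(w):=\tE(y+w)+\tE(y-w)-3\sigma^{q-p}\|w\|^p
\]
and start with $w=0$. Select $\varphi\in\cD$ with $Q(w+h\varphi)\ge\sup_{g\in\cD}Q(w+hg)-\Delta$. If $Q(w+h\varphi)\ge Q(w)+\Delta$, replace $w$ by $w+h\varphi$ and repeat. Otherwise, stop and return $\hat y:=y+w$.

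\medskip
Maximizing against a smooth penalty in order to find a regular point is familiar from sup-convolutions and smooth variational principles \cite{LL,BP}. The above is a symmetrized greedy form of that idea.

\begin{lemma}\label{Lasc}
The ascent stops after at most $6n+1$ selections. Let $F\in X^*$ be a subgradient of $E$ at $\hat y$, and let $\ell(x):=E(\hat y)+\ip{F}{x-\hat y}$. Then
\begin{align}
0&\le E(\hat y+hg)-\ell(\hat y+hg)\le24K\Delta,&& g\in\cD,\label{flat}\\
0&\le E(x)-\ell(x)\le C(\|x-y\|^q+\sigma^q),&& x\in X.\label{model}
\end{align}
\end{lemma}

\pf Write $\|w\|=\sigma t$. By (\ref{smooth}), $\delta\le\sigma^q$ and $t^q\le1+t^p$,
\[
Q(w)-Q(0)\le\sigma^q(2t^q+4-3t^p)\le\sigma^q(6-t^p).
\]
In particular, the suprema in the ascent are finite. Each replacement of $w$ increases $Q$ by at least $\Delta$. Hence there are at most $6\sigma^q/\Delta\le6n$ replacements, and $\|w\|\le6\sigma$ at all times.

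Since $\ell\le E$ and $\ell(x)+\ell(2\hat y-x)=2E(\hat y)$, we have
\begin{equation}\label{second}
0\le E(x)-\ell(x)\le E(x)+E(2\hat y-x)-2E(\hat y),\qquad x\in X.
\end{equation}
The final $w$ satisfies $Q(w\pm hg)\le Q(w)+2\Delta$ for all $g\in\cD$. We add these two inequalities and replace $\tE$ by $E$. Using (S) and (\ref{ids}), we obtain
\[
\sum_{x=y\pm w}\big(E(x+hg)+E(x-hg)-2E(x)\big)\le4\Delta+8\delta+6pK\sigma^{q-p}h^p\le24K\Delta.
\]
Both summands are nonnegative, so (\ref{flat}) follows from (\ref{second}).

Now let $\ell_0$ be an affine function supporting $E$ at $y$, and let $H:=E-\ell_0$. The argument for (\ref{second}), applied at $y$, and (\ref{smooth}) give $0\le H(x)\le2\|x-y\|^q$. The right side of (\ref{second}) equals
\[
H(x)+H(2\hat y-x)-2H(\hat y)\le2\|x-y\|^q+2(\|x-y\|+12\sigma)^q,
\]
which proves (\ref{model}). \eop

The functional $F$ appears only in the analysis. The next procedure finds a point of $A_1(\cD)$ which balances a small value of $F$ against the distance to a given center $z$.

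\medskip\noindent
{\bf Descent at $\hat y$ with center $z\in B$ and weight $a\in(0,1]$.} Put $R_0:=0$. For $j=1,\dots,n$, select $g_j\in\cD$ which minimizes, up to an error $\Delta$, the expression
\[
a\tE(\hat y+hg)+\Delta\tau^{-p}\ip{J(R_{j-1})}{g},\qquad g\in\cD,
\]
and put $R_j:=R_{j-1}+(g_j-z-R_{j-1})/n$. Return
\[
x:=\frac1n\sum_{j=1}^ng_j,\qquad Y:=\frac1n\sum_{j=1}^nJ(R_{j-1}).
\]

\begin{lemma}\label{Ldesc}
Let $\hat y$ and $F$ be as in Lemma \ref{Lasc}. There is a number $t\ge0$ such that $\|x-z\|\le3\tau t$, $\|Y\|\le(\tau t)^{p-1}$, and
\begin{equation}\label{desc}
a\ip{F}{x-f}\le\e\big(\tau^{-p}\ip{Y}{f-z}-t^p+43K\big),\qquad f\in A_1(\cD).
\end{equation}
\end{lemma}

\pf Define $t$ by
\[
(\tau t)^p=\frac1p\|R_n\|^p+\frac1n\sum_{j=1}^n\|R_{j-1}\|^p.
\]
Summing the recursion gives $x-z=R_n+\frac1n\sum_jR_{j-1}$. The bounds for $\|x-z\|$ and $\|Y\|$ now follow from H\"older's inequality.

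By the choice of $g_j$ and (\ref{flat}), every $g\in\cD$ satisfies
\[
ah\ip{F}{g_j-g}+\Delta\tau^{-p}\ip{J(R_{j-1})}{g_j-g}\le\Delta+2\delta+24K\Delta\le27K\Delta.
\]
The left side is affine and continuous in $g$, so we may replace $g$ by $f\in A_1(\cD)$. Dividing by $h$ and averaging over $j$, we get
\begin{equation}\label{avg}
a\ip{F}{x-f}\le\e\Big(\tau^{-p}\ip{Y}{f-z}-\frac{\tau^{-p}}n\sum_{j=1}^n\ip{J(R_{j-1})}{g_j-z}+27K\Big).
\end{equation}
By induction, $\|R_j\|\le2$, and so $\|R_j-R_{j-1}\|\le4/n$. Therefore (S) gives
\[
\frac1p\|R_j\|^p\le\frac1p\|R_{j-1}\|^p+\frac1n\ip{J(R_{j-1})}{g_j-z}-\frac1n\|R_{j-1}\|^p+16Kn^{-p}.
\]
Summing and using $n^{1-p}\le\tau^p$, we find that $\frac1n\sum_j\ip{J(R_{j-1})}{g_j-z}\ge\tau^p(t^p-16K)$. Together with (\ref{avg}), this is (\ref{desc}). \eop

It remains to move the centers. They need not belong to $A_1(\cD)$, as in the Euclidean method of Garber and Kretzu \cite{GK}, and $E$ is never evaluated at them. This allows us to use (S) in the descent and (C) for the centers, independently of each other. The next lemma is the standard ``be the leader'' argument \cite{KV} with a uniformly convex regularizer.

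\begin{lemma}\label{Lcent}
Let $Y_k\in X^*$ and $t_k\ge0$ satisfy $\|Y_k\|\le(\tau t_k)^{p-1}$, $k=1,\dots,T$. For $0\le k\le T$, the function
\begin{equation}\label{Omega}
\Omega_k(z):=\omega(z)-\tau^{s-p}\ip{Y_1+\dots+Y_k}{z}
\end{equation}
has a unique minimizer $z_{k+1}$ on $B$, and $z_1=0$. With $\lambda:=4^{-1/(s-1)}<1$, we have
\begin{align}
\|z_{k+1}-z_k\|&\le\lambda\tau\max(1,t_k),&&1\le k\le T,\label{stab}\\
\tau^{-p}\sum_{k=1}^T\ip{Y_k}{f-z_k}&\le(K+1)T+\lambda\sum_{k=1}^Tt_k^p,&&f\in B.\label{regret}
\end{align}
\end{lemma}

\pf By (C), every minimizing sequence for $\Omega_k$ is Cauchy. This gives existence and uniqueness. Comparing $z_{k+1}$ with $(z+z_{k+1})/2$ shows that
\[
\Omega_k(z)\ge\Omega_k(z_{k+1})+2\|z-z_{k+1}\|^s,\qquad z\in B.
\]
We take $z=z_k$ and add the corresponding inequality for $\Omega_{k-1}$ at $z=z_{k+1}$. The result is
\[
4\|z_{k+1}-z_k\|^s\le\tau^{s-p}\ip{Y_k}{z_{k+1}-z_k}\le\tau^{s-1}t_k^{p-1}\|z_{k+1}-z_k\|,
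\]
which implies (\ref{stab}) because $p\le s$.

Next, $\Omega_k(z_{k+1})\ge\Omega_{k-1}(z_k)-\tau^{s-p}\ip{Y_k}{z_{k+1}}$. Summing, and using $\Omega_0(z_1)=0$ and $\Omega_T(f)\ge\Omega_T(z_{T+1})$, we obtain
\[
\tau^{-p}\sum_{k=1}^T\ip{Y_k}{f-z_{k+1}}\le\tau^{-s}\omega(f)\le KT.
\]
Finally, (\ref{stab}) gives $\tau^{-p}\ip{Y_k}{z_{k+1}-z_k}\le\lambda(1+t_k^p)$, and (\ref{regret}) follows. \eop

\section{An accelerated greedy algorithm with approximate evaluations}\label{S:alg}

We place the above steps inside Nesterov's acceleration scheme, as is done with Frank--Wolfe steps in \cite{LZ,OS}. The parameter $\theta$ limits the acceleration so that the term $\sigma^q$ in (\ref{model}) does not accumulate too much. This device comes from the intermediate gradient methods of Devolder, Glineur and Nesterov \cite{DGN}.

\medskip\noindent
{\bf Accelerated $E$-Greedy Algorithm (AEGA($\tau,\theta$)).} Put $x_0=v_0=z_1=0$ and $\theta_k:=\max\{\theta,2/(k+1)\}$. For $k=1,\dots,T$, do the following.

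(1) Run the ascent from $y_k:=(1-\theta_k)v_{k-1}+\theta_kx_{k-1}$, and call the result $\hat y_k$.

(2) Run the descent at $\hat y_k$ with center $z_k$ and weight $k/T$, and call the results $x_k$, $Y_k$.

(3) Put $v_k:=(1-\theta_k)v_{k-1}+\theta_kx_k$, and let $z_{k+1}$ minimize (\ref{Omega}) on $B$.

\noindent The output is
\[
G:=\frac2{T(T+1)}\sum_{k=1}^Tkx_k.
\]

The points $x_k,v_k,y_k$ lie in $A_1(\cD)$. Every point at which $\tE$ is evaluated is a linear combination of elements already selected and at most one further element of $\cD$. So the algorithm is of greedy type. The number of its steps is at most
\begin{equation}\label{count}
T(7n+1)\le8Tn\le32\tau^{-s-p'}.
\end{equation}
There is no line search. For a dictionary of $N$ elements, each step uses $O(N)$ values of $\tE$.

\begin{theorem}\label{Tparam}
Let $X$ and $E$ be as in Theorem \ref{main}. If $0<\tau\le1$, $\tau^s\le\theta\le1$ and $\delta\le\theta^q\tau^{q+p'}$, then the AEGA($\tau,\theta$) satisfies
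\[
E(G)-E^*\le C\theta^{q-1}\tau^q.
\]
\end{theorem}

\pf The assumption on $\delta$ says that $\delta\le\Delta$. Let $F_k$, $\ell_k$, $t_k$ be given by Lemmas \ref{Lasc} and \ref{Ldesc} in round $k$, and put $t_0:=0$. By Lemma \ref{Ldesc}, (\ref{stab}) and $x_0=z_1$,
\begin{equation}\label{move}
\|x_k-x_{k-1}\|\le\tau(3t_k+4t_{k-1}+1),\qquad 1\le k\le T.
\end{equation}
Fix $f\in A_1(\cD)$ and let $a_k:=E(v_k)-E(f)$. Since $\ell_k$ is affine and $\ell_k\le E$,
\[
\ell_k(v_k)\le(1-\theta_k)E(v_{k-1})+\theta_kE(f)+\theta_k\ip{F_k}{x_k-f}.
\]
Also $v_k-y_k=\theta_k(x_k-x_{k-1})$. Hence (\ref{model}) gives
\begin{equation}\label{rec}
a_k\le(1-\theta_k)a_{k-1}+\theta_k\ip{F_k}{x_k-f}+C\big(\theta_k^q\|x_k-x_{k-1}\|^q+\sigma^q\big).
\end{equation}
We multiply this by $b_k:=k/\theta_k=\min\{k/\theta,\,k(k+1)/2\}$. From $T\theta\ge1$ and $k\le T$, we get $\theta_k\le2T\theta/k$. Therefore
\[
b_k\theta_k^q=k\theta_k^{q-1}\le2T\theta^{q-1},\qquad b_k\sigma^q\le T\sigma^q/\theta=T\e.
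\]
With (\ref{move}), inequality (\ref{rec}) becomes
\begin{equation}\label{rec2}
b_ka_k-(b_k-k)a_{k-1}\le k\ip{F_k}{x_k-f}+CT\e(1+t_k^q+t_{k-1}^q).
\end{equation}

Put $c_k:=b_k-b_{k+1}+k+1$ for $k<T$, and $c_T:=b_T$. These numbers are nonnegative. Indeed, if $b_k=k(k+1)/2$, then $b_{k+1}-b_k\le k+1$. Otherwise, $b_k=k/\theta$ and $b_{k+1}-b_k\le1/\theta\le k+1$. Since $b_1=1$, every sequence $(d_k)$ of numbers or vectors satisfies
\[
\sum_{k=1}^T\big(b_kd_k-(b_k-k)d_{k-1}\big)=\sum_{k=1}^Tc_kd_k.
\]
The choices $d_k=1$ and $d_k=v_k$ give $\sum c_k=T(T+1)/2$ and $\sum c_kv_k=\sum kx_k$. Thus $G$ is the average of the $v_k$ with weights $c_k$. We now use the convexity of $E$, then (\ref{rec2}), and then (\ref{desc}) and (\ref{regret}):
\begin{align*}
\frac{T+1}2\big(E(G)-E(f)\big)\le\frac1T\sum_{k=1}^Tc_ka_k
&\le\sum_{k=1}^T\frac kT\ip{F_k}{x_k-f}+C\e\sum_{k=1}^T(1+t_k^q)\\
&\le\e\sum_{k=1}^T\big(C+Ct_k^q-(1-\lambda)t_k^p\big).
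\end{align*}
Since $q<p$ and $\lambda<1$, each term of the last sum is bounded above by a constant. Hence $E(G)-E(f)\le C\e$ for every $f\in A_1(\cD)$. \eop

\noindent{\bf Proof of Theorem \ref{main}:} Let $G_m$ be the output of the AEGA($\tau,\theta$) with
\[
\tau:=\max\big\{(32/m)^{1/(s+p')},\ \delta^{1/(q+p')}\big\},\qquad
\theta:=\max\big\{\tau^s,\ (\delta\tau^{-q-p'})^{1/q}\big\}.
\]
The hypotheses of Theorem \ref{Tparam} hold, and by (\ref{count}) at most $m$ steps are made. If $\tau=\delta^{1/(q+p')}$, then $\theta^{q-1}\tau^q=\delta^\beta$. Otherwise, $\tau=(32/m)^{1/(s+p')}$ and
\[
\theta^{q-1}\tau^q\le\tau^{s(q-1)+q}+\delta^{1-1/q}\tau^{(q-p'(q-1))/q}
\le C\big(m^{-\alpha}+\delta^{1-1/q}m^{-\kappa/q}\big).
\]
This proves (\ref{upper}).

For (i), the middle term of (\ref{upper}) equals $m^{-\alpha}(\delta m^{1+\alpha})^{1-1/q}$. Also $\alpha$ lies between $q-1$ and $q/p'$, so $\alpha\le q/p'$, which means that $\beta(1+\alpha)\ge\alpha$. For (ii), we use $\delta\le m^{-q}$ and $q\beta-(q-1)=(q-p'(q-1))/(q+p')\ge\kappa$. In case (iii), we have $\tau\le C\delta^{1/(q+p')}$, and so $\theta^{q-1}\tau^q\le C\delta^\beta$. \eop

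Theorem \ref{main} also applies to unconstrained minimization. Suppose that $\rho(E,X,u)\le u^q$, that $E$ is bounded below, and let $e(M):=\inf_{MA_1(\cD)}E-\inf_XE$, $M\ge1$. Applying (i) to $M^{-q}E(Mx)$, we get
\[
E(MG_m)-\inf_XE\le e(M)+CM^qm^{-\alpha},\qquad 32\le m\le\delta^{-1/(1+\alpha)}.
\]
If $e(M)=O(M^{-\nu})$, the choice $M=m^{\alpha/(q+\nu)}$ gives the rate $m^{-\alpha/(1+q/\nu)}$. The free relaxation algorithm of \cite[Theorem 1.2]{DT} has $q-1$ in place of $\alpha$ here. On the other hand, that algorithm and the REGA need no knowledge of the smoothness or of $\nu$, whereas our parameters depend on them.

We close this section by showing that the REGA itself does not profit from the geometry of $X$. Let $X=\ell_2^2$, $\cD=\{\pm e_1,\pm e_2\}$, $\delta=0$ and $\eta:=1/(8m)$. Put
\[
E(x):=|d(x)|^q-\tfrac14\eta^{q-1}(x_1+x_2),\qquad d(x):=x_1-x_2.
\]
Then $\rho(E,X,u)\le2u^q$. Suppose that $|d(G_{k-1})|\le\eta$. As the relaxation parameter increases, $d$ moves toward $d(\varphi_k)=\pm1$ with speed greater than $1/2$. Once $|d|>\eta$, the derivative of $E$ along the segment exceeds $q\eta^{q-1}/2-\eta^{q-1}/2\ge0$. Hence $|d(G_k)|\le\eta$, and the relaxation parameter is at most $4\eta$. It follows that $\|G_m\|_1\le4\eta m=1/2$. Comparing $G_m$ with the point $(1/2,1/2)$, we get $E(G_m)-E^*\ge(8m)^{1-q}/8$. For $q=1$, this $E$ does not depend on $m$, and so the REGA does not converge to $E^*$.

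\section{Lower bounds for exact evaluations}\label{S:rate}

We first verify (L) for $L_r$, $1<r<\infty$. This space is isometric to $L_r\oplus_rL_r$. It contains uniformly complemented copies of $\ell_r^N$, spanned by disjoint indicator functions, and of $\ell_2^N$, spanned by Rademacher functions. If $r\ge2$, we project onto $\ell_r^{N_1}\oplus\ell_2^{N_2}$. If $r\le p\le2$, we project onto $\ell_2^{N_1}\oplus\ell_r^{N_2}$ and then apply the inclusion $\ell_r\subset\ell_p$. In both cases, the vectors $(a,e_i)$ in (L) have uniformly bounded preimages, and a rescaling gives $P$.

From now on, $X$ satisfies (L) and $1\le q\le p$. Our examples are built in $Z$ and transferred to $X$ by two remarks.

\medskip\noindent
{\bf Transfer of a basis.} Take a basis of $Z$, and call its elements of the form $(a,e_i)$, $\|a\|_s\le1$, {\it principal}. Choose a preimage under $P$ of each basis vector, taking it in $B$ for the principal ones. Let $\cD$ consist of the normalized preimages, their negatives, and the unit sphere of $\ker P$. Then $\cD$ is a symmetric dictionary, and $P$ maps each of its elements to a multiple of a basis vector. Moreover, $P(A_1(\cD))$ is a convex set containing $0$ and all principal vectors.

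\medskip\noindent
{\bf Transfer of a function.} Let $H$ be convex and $3$-Lipschitz on $Z$, and suppose that for some $\sigma>0$
\begin{equation}\label{Hsm}
H(x+y)+H(x-y)-2H(x)\le C\sigma^{1-p}\|y\|^p,\qquad x,y\in Z.
\end{equation}
With $t=\|y\|/\sigma$, the left side is at most $C\sigma\min(t,t^p)\le C\sigma t^q$. Hence
\begin{equation}\label{transfer}
E:=c_0\sigma^{q-1}H\circ P\quad\hbox{satisfies}\quad\rho(E,X,u)\le u^q
\end{equation}
for a suitable $c_0=c_0(p,q,s,K)\in(0,1/8]$.

\medskip
We shall also use the inequality
\begin{equation}\label{Zsm}
\|x+y\|^p+\|x-y\|^p-2\|x\|^p\le2(s-1)\|y\|^p,\qquad x,y\in Z.
\end{equation}
It suffices to check it in each summand of $Z$. In $\ell_p$, it follows from Clarkson's inequality. In $\ell_s$, we raise the inequality $\frac12(\|x+y\|^2+\|x-y\|^2)\le\|x\|^2+(s-1)\|y\|^2$ (see \cite{BCL}) to the power $p/2$, and use the concavity and subadditivity of $t^{p/2}$.

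\begin{prop}\label{Prate}
The conclusion of Theorem \ref{lower} holds with $\tE=E$ and the bound $cm^{-\alpha}$.
\end{prop}

The proof uses a locally smoothed maximum of shifted functions, as in the work of Guzm\'an and Nemirovski \cite{GN}. We combine it with a dictionary indexed by a tree, so that uncovering each new term of the maximum costs $n$ steps instead of one.

\medskip
\pf Put
\[
T:=\lceil(2m)^{s/(s+p')}\rceil,\qquad\tau:=T^{-1/s},\qquad n:=\lfloor\tau^{-p'}\rfloor,\qquad b:=2Tm.
\]
Then $Tn\ge m$. Let $\cT$ be the set of nonempty words of length at most $T$ in an alphabet of $b$ letters. We write $\xi\preceq\zeta$ if $\xi$ is an initial segment of $\zeta$. Fix an integer $M\ge4n$ so large that $M^{-1/p}+(b+1)/(M\tau)\le1/n$. We work in $Z=\ell_s(\cT)\oplus\ell_p(\cT\times\{1,\dots,M\})$, with coordinates $x_\zeta$ and $x_{\zeta,i}$.

\smallskip\noindent
{\bf Step 1: The dictionary.} Consider the vectors
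\[
g_{\zeta,i}:=\tau\sum_{\xi\preceq\zeta}e_\xi+e_{\zeta,i},\qquad g'_\zeta:=\sum_{i=1}^Me_{\zeta,i}.
\]
Their number is $\dim Z$. Let $I(\xi):=\{(\zeta,i):\xi\preceq\zeta\}$. If $x=\sum c_{\zeta,i}g_{\zeta,i}+\sum c'_\zeta g'_\zeta$, then
\begin{equation}\label{coord}
x_\xi=\tau\sum_{(\zeta,i)\in I(\xi)}c_{\zeta,i},\qquad x_{\zeta,i}=c_{\zeta,i}+c'_\zeta.
\end{equation}
Consequently,
\[
c'_\zeta=\frac1M\sum_{i=1}^Mx_{\zeta,i}-\frac1{M\tau}\Big(x_\zeta-\sum_{\zeta'}x_{\zeta'}\Big),
\]
where $\zeta'$ runs over the extensions of $\zeta$ in $\cT$ by one letter. So $x$ determines all the coefficients, and our vectors form a basis. The $g_{\zeta,i}$ are principal, because $\tau T^{1/s}=1$. Let $\cD$ be the corresponding dictionary.

By the choice of $M$, we have $|c'_\zeta|\le\|x\|/n$. Hence, for any set $A$ of at most $n$ indices,
\begin{equation}\label{top}
\tau\Big|\sum_{(\zeta,i)\in A}c_{\zeta,i}\Big|\le\tau n^{1/p'}\|x\|+\tau\|x\|\le2\|x\|.
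\end{equation}

\smallskip\noindent
{\bf Step 2: The functions.} Define
\[
\psi_\xi(x):=-x_\xi+\tau\max_{A\subset I(\xi),\ \#A\le n}\ \sum_{(\zeta,i)\in A}c_{\zeta,i}.
\]
This function is convex, and it is $3$-Lipschitz by (\ref{top}). Call $x$ {\it $\xi$-sparse} if at most $n$ of its coefficients with index in $I(\xi)$ are nonzero. For such $x$, (\ref{coord}) gives $\psi_\xi(x)=\tau\sum_{I(\xi)}\max(-c_{\zeta,i},0)$. Therefore
\begin{equation}\label{mono}
0\le\psi_{\xi'}(x)\le\psi_\xi(x)\qquad\hbox{if $x$ is $\xi$-sparse and }\xi\preceq\xi'.
\end{equation}
Choose a word of length $T$ uniformly at random, and let $\xi_k$ be its initial segment of length $k$. With $\eta:=\tau/(4T)$ and $\sigma:=\eta/6$, put
\[
\Psi_k:=\max_{1\le l\le k}(\psi_{\xi_l}-l\eta),\qquad
H_k(x):=\min_{w\in Z}\big(\Psi_k(x+w)+3\sigma^{1-p}\|w\|^p\big).
\]
The functions $\Psi_k$ and $H_k$ are convex and $3$-Lipschitz. The minimum is attained with $\|w\|\le\sigma$, and so $\Psi_k-3\sigma\le H_k\le\Psi_k$. If $w$ is the minimizer for $x$, we use $w\mp y$ as a competitor for $x\pm y$. Then (\ref{Zsm}) shows that $H_k$ satisfies (\ref{Hsm}). Let $E_k$ be obtained from $H_k$ by (\ref{transfer}). It depends only on $\xi_k$. Our objective function is $E:=E_T$.

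If $x$ is $\xi_k$-sparse, $\|w\|\le\sigma$ and $l>k$, then by (\ref{mono})
\[
\psi_{\xi_l}(x+w)-l\eta\le\psi_{\xi_k}(x+w)+6\sigma-l\eta\le\psi_{\xi_k}(x+w)-k\eta.
\]
It follows that
\begin{equation}\label{local}
H_T(x)=H_k(x)\qquad\hbox{if $x$ is $\xi_k$-sparse.}
\end{equation}
The point $f:=\frac1M\sum_ig_{\xi_T,i}$ lies in $P(A_1(\cD))$. It satisfies $\psi_{\xi_l}(f)=-\tau(1-n/M)$ for all $l$, and so $H_T(f)\le-3\tau/4$. If $x$ is $\xi_T$-sparse, then $H_T(x)\ge-T\eta-3\sigma\ge-3\tau/8$. Thus, whenever $PG$ is $\xi_T$-sparse,
\begin{equation}\label{gap}
E(G)-E^*\ge\tfrac38c_0\sigma^{q-1}\tau\ge cT^{-(s(q-1)+q)/s}\ge cm^{-\alpha}.
\end{equation}

\smallskip\noindent
{\bf Step 3: The algorithm.} Fix a deterministic algorithm. Consider the auxiliary run in which, at the steps $j$ with $(k-1)n<j\le kn$, it is given the restriction of $E_k$ to $U_j$. Call the random word {\it good} if, for each $k\le T$, no element selected in this run at a step $j\le(k-1)n$ is mapped by $P$ to a nonzero multiple of some $g_{\zeta,i}$ with $\xi_k\preceq\zeta$. These selections depend only on $\xi_{k-1}$, and they exclude at most $m$ of the $b$ values of the $k$th letter. So the word is good with probability at least $1-Tm/b=1/2$.

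Suppose that the word is good and $(k-1)n<j\le kn$. A vector in $P(U_j)$ has at most $(j-1)-(k-1)n+1\le n$ nonzero coefficients with index in $I(\xi_k)$. By (\ref{local}), $E_k=E$ on $U_j$. By induction on $j$, the auxiliary run is therefore the true run on $E$. Since $m\le Tn$, all vectors in $P(V_m)$ are $\xi_T$-sparse, and (\ref{gap}) holds for $G_m$.

For a randomized algorithm, we average over its random choices. This gives one word for which (\ref{gap}) holds with probability at least $1/2$. \eop

\section{Lower bounds for approximate evaluations}\label{S:noise}

We now show that no number of steps gives an accuracy of smaller order than $\delta^\beta$ for all dictionaries. Hiding a randomly placed minimum below the evaluation error is a standard strategy (see \cite{SV,RL}). Here we need to do so in such a way that the error is smaller than the depth of the minimum by a large factor $n$.

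\begin{prop}\label{Pnoise}
For $0<\delta\le1$, the conclusion of Theorem \ref{lower} holds with the bound $c\delta^\beta$.
\end{prop}

\pf Define
\[
\chi(t):=\begin{cases}
\frac23-\frac13t+\frac16t^2,&-2\le t\le0,\\
\frac23-\frac13t+\frac23t^2,&0\le t\le1,\\
|t|,&\hbox{otherwise.}
\end{cases}
\]
This function is convex, continuously differentiable and $1$-Lipschitz. We have $\chi(0)=2/3$ and $\min\chi=\chi(1/4)=5/8$. The derivative of $\chi^p$ is continuous, is Lipschitz on $[-2,1]$, and agrees with that of $|t|^p$ elsewhere. Hence it is H\"older continuous of order $p-1$ on $\R$.

Put $n:=\lceil\delta^{-p'/(q+p')}\rceil$ and $\tau:=n^{-1/p'}$, so that
\begin{equation}\label{tn}
n^{1-p}=\tau^p,\qquad\tau^q/n\le\delta,\qquad\tau^q\ge c\delta^\beta.
\end{equation}
Take $N_1=1$ and $N_2=2mn$, and let $\cD$ correspond to the coordinate basis of $Z$. Our functions depend only on the coordinates $x_i$ of the $\ell_p$ summand. We divide these into blocks $I_1,\dots,I_{2m}$ of size $n$, and put
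\[
H_k(x):=\Big(\sum_{i\notin I_k}|x_i|^p+\sum_{i\in I_k}n^{-p}\chi(nx_i)^p\Big)^{1/p},\qquad
H_0(x):=\Big(\sum_i|x_i|^p+(2\tau/3)^p\Big)^{1/p}.
\]

For $k\ge1$, the function $H_k$ is the $\ell_p$ norm of a vector whose $i$th entry is a nonnegative, convex, $1$-Lipschitz function of $x_i$. So $H_k$ is convex and $1$-Lipschitz. Its minimum is $5\tau/8$, attained at the point $\frac1{4n}\sum_{i\in I_k}e_i$ of $P(A_1(\cD))$. The second differences of $H_k^p$ with increment $y$ are at most $C\|y\|^p$, by the H\"older continuity noted above. The concavity of $t^{1/p}$ gives
\[
H_k(x\pm y)-H_k(x)\le\tfrac1pH_k(x)^{1-p}\big(H_k(x\pm y)^p-H_k(x)^p\big).
\]
Adding these two inequalities, we see that $H_k$ satisfies (\ref{Hsm}) with $\sigma=\tau$. We let $E_k:=c_0\tau^{q-1}H_k\circ P$, $0\le k\le2m$, as in (\ref{transfer}).

Suppose that all coordinates of $x$ in $I_k$ vanish, except possibly one, equal to $t/n$. Then
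\[
|H_k(x)^p-H_0(x)^p|=n^{-p}\big|\chi(t)^p-|t|^p-\chi(0)^p\big|\le5n^{-p}.
\]
Both functions are at least $5\tau/8$, and so $|H_k(x)-H_0(x)|\le8\tau^{1-p}n^{-p}=8\tau/n$. Let $\tE_k$ equal $E_0$ at the points whose image under $P$ has this form, and equal $E_k$ elsewhere. By (\ref{tn}) and $c_0\le1/8$, we have $|\tE_k-E_k|\le\delta$ on $X$.

Run a deterministic algorithm on $E_0$. The vectors $P\varphi_1,\dots,P\varphi_m$ have nonzero coordinates in at most $m$ of the $2m$ blocks. Let $I_k$ be any other block. Then $\tE_k=E_0$ on all the sets $U_j$ of this run, so the run on $\tE_k$ makes the same selections. For its output, $PG_m$ vanishes on $I_k$, and hence $H_k(PG_m)\ge2\tau/3$. Therefore
\[
E_k(G_m)-E_k^*\ge c_0\tau^q\Big(\frac23-\frac58\Big)\ge c\delta^\beta.
\]
This holds for at least half of the indices $k$. Averaging gives the result for randomized algorithms. \eop

\noindent{\bf Proof of Theorem \ref{lower}:} Use Proposition \ref{Prate} if $m^{-\alpha}\ge\delta^\beta$, and Proposition \ref{Pnoise} otherwise. \eop

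\end{document}
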